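# Tight Bounds on the Price of Replication for Data Management in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much is lost by managing shared data with copies. In the cost based model of Krick, Räcke, and Westermann, a network charges fees for stored and for transmitted data, and read and write frequencies are given. Their algorithm places copies at a cost within a constant factor of the best placement.

A fee per byte does not oblige anybody to store copies. We compare placements with deterministic strategies that may store arbitrary functions of several objects and may postpone updates. Such a strategy serves one request at a time, always returns the latest value, and follows a schedule that does not depend on the data values. It is charged its peak storage cost and the worst-case cost of each request.

Suppose that every object is read at least as often, and at most $\rho$ times as often, as it is written. Our main result is that the largest possible ratio between the best placement and such a strategy is $\Theta(\sqrt{\rho})$. The lower bound holds with uniform storage fees and a single writer. It uses codes of constant rate in which every object can be decoded cheaply at many mutually distant nodes. We derive these codes from a recent Tanner code of Cao. Further, if every object is read at least as often as it is written, the ratio is $O(1)$ on trees and $O(\log n)$ on networks with $n$ nodes.

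## 1 Introduction

A content provider that rents memory and bandwidth has to balance three expenses. Many copies of an object make reading cheap, but each copy must be stored and must be kept up to date. Krick, Räcke, and Westermann [11] turned this trade-off into an optimization problem. They solved it exactly on trees and up to a constant factor on arbitrary networks.

Their algorithms handle each object separately, and their benchmark is the best placement of copies. They also point out that the model limits the choice of the update policy. As long as a solution has to be a placement, no algorithm can improve on theirs by more than a constant factor. We keep their fees and drop this requirement, which raises the following questions.

- Does it pay to store combinations of different objects?
- Can such combinations be maintained cheaply when the objects are written?
- Which request patterns and which networks admit a large gain?

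A central idea of [11] is that a copy should serve about as many requests as there are writes. With $\rho$ reads per write, this leaves room for $O(\rho)$ useful copies of an object. We show that mixing objects can save a factor of order $\sqrt{\rho}$, and never more.

### 1.1 The cost based model

An *instance* consists of a connected undirected graph $G=(V,E)$, storage fees $c_s(v)\ge 0$, transmission fees $c_t(e)\ge 0$, a set $X$ of objects of equal size, and frequencies $f_r,f_w:V\times X\to\mathbb N_0$. We write $c_t(u,v)$ for the shortest path distance, and $B(u,r)=\{v: c_t(u,v)\le r\}$. A node $v$ is a *reader* of $x$ if $f_r(v,x)>0$, and a *writer* of $x$ if $f_w(v,x)>0$. Let $R_x=\sum_v f_r(v,x)$ and $W_x=\sum_v f_w(v,x)$. We assume that $R_x\ge1$ for all $x$.

A *placement* chooses a non-empty set of nodes holding copies of each object. A copy on $v$ costs $c_s(v)$. A read costs the distance to the nearest copy. A write costs the length of a minimum Steiner tree connecting the writer with all copies. Reads and writes are counted with their frequencies. Let $\mathrm{OPT}$ denote the minimum total cost of a placement. This is the model of [11].

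A *strategy* is more general.

- Objects are strings of $b$ bits, where the strategy chooses $b$. All amounts of data are measured in units of $b$ bits. Initially, the memories hold arbitrary functions of the initial values of all objects.
- Readers and writers issue requests in an arbitrary order, and each request is completed before the next one arrives. A read must deliver the latest value of the object to the reader. The value of a write is at first known only to the writer.
- A request is served by finitely many messages along edges. Whatever a node sends, outputs, or stores is a deterministic function of its memory, the messages it has received during the request, and the new value if it is the writer. Computation and scratch space during a request are free.
- The *names* of the requests issued so far, i.e., their types, nodes, and objects, are known to all nodes. They determine the functions above and the *schedule*, i.e., the endpoints and the length of each message and the amount of data on each node. Thus, the schedule does not depend on the values.

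Sending one unit over $e$ costs $c_t(e)$. The *price* $p_r(v,x)$ is the supremum, over all request sequences, of the cost of a read of $x$ by $v$. The price $p_w(v,x)$ of a write is defined in the same way. The *storage cost* $C_s$ is the supremum of $\sum_v c_s(v)\cdot(\text{amount of data on }v)$, taken over the initial state and the states after each request. The *cost* of the strategy is
$$C=C_s+\sum_{x}\bigl(C_r(x)+C_w(x)\bigr),$$
where $C_r(x)=\sum_v f_r(v,x)\,p_r(v,x)$ and $C_w(x)=\sum_v f_w(v,x)\,p_w(v,x)$, with the sums running over readers and writers, respectively. As in [11], each request has a price that is valid regardless of the order of the requests. Every placement is a strategy of the same cost.

The *price of replication* $\mathrm{gap}(\rho)$ is the supremum of $\mathrm{OPT}/C$ over all strategies and all instances with
$$W_x\le R_x\le\rho\, W_x\qquad\text{for all }x\in X .$$

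The condition $W_x\le R_x$ excludes a trivial gain. Take two nodes at distance $1$ with free storage. Both write an object $w$ times, and one of them reads it once. Every placement costs at least $w$, whereas leaving each value where it was written costs $1$.

### 1.2 Previous and related work

Without writes, finding a placement is the metric facility location problem. Guha and Khuller [9] show that it cannot be approximated within a factor below $1.463$ unless NP has slightly superpolynomial algorithms. With writes, it is closely related to connected facility location, for which Eisenbrand et al. [5] give a 4-approximation. These results concern the constant in [11], since they compare placements with placements.

Huang, Ramamoorthy, and Médard [10] compare coded and replicated mirror sites for a multicast under storage and transmission costs. Their gap analysis concerns three source nodes. Acharya, Kumar, and Cadambe [1] and Pathegama and Cadambe [14] study when uncoded storage minimizes latency if each node holds one file. Cadambe and Lyu [3] give a consistent storage protocol for codes that mix objects. Codes with several disjoint recovery sets per symbol are known as codes with availability [15] or PIR codes [6]. Disjointness is too weak for us, because one copy can serve many recovery sets that are close to each other.

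The closest earlier construction is that of Braverman and He [2]. They turn locally decodable codes into networks in which coding improves the throughput of $\kappa$ multicast sessions by a factor $\Omega(\log\kappa)$. Our network has the same three layers as their basic one: a hub, nodes for the code symbols, and well separated readers. In their networks, however, the number of readers per message is at least exponential in the gain. Since a write has to reach the neighborhood of every reader, we need this number to be linear.

Zhang, Li, and Li [16] recently refuted the conjecture that coding does not help multiple unicasts in undirected networks. Cao [4] shows that the largest advantage is logarithmic in the number of sessions. One ingredient of his proof is a Tanner code of unexpectedly large dimension on graphs of large girth. It is the starting point of our lower bound.

We also use global rebuilding of data structures [13], the filtering technique of Lin and Vitter [12], moats as in Goemans and Williamson [7], cyclic covers of labeled graphs [8], and the random partitions of Mendel and Naor [17].

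### 1.3 New results

We determine the price of replication up to a constant factor. For all $\rho\ge25$,
$$\frac{\sqrt\rho}{26}\;\le\;\mathrm{gap}(\rho)\;\le\;11\sqrt\rho+55 .$$
Hence, among the strategies of Section 1.1, the algorithm of [11] is an $O(\sqrt\rho)$-approximation on these instances, and no algorithm that outputs a placement has a better order of guarantee. To our knowledge, this is the first bound on the value of coded storage in terms of the ratio of reads to writes.

The lower bound is proved in Section 2. Its core is a code that stores $K$ objects in at most $2K$ symbols and has, for each object, $k$ small recovery sets that are arbitrarily far from each other. The only external result that we need for it is Fact 1, taken from the preprint [4]. Section 3 contains the upper bound, which is self-contained.

In Section 4, we show for instances with $W_x\le R_x$ that the ratio is $O(1)$ on trees and $O(\log n)$ on networks with $n$ nodes. Thus, a ratio of order $\sqrt\rho$ requires $2^{\Omega(\sqrt\rho)}$ nodes. Our networks are much larger still, and we do not determine the smallest possible size.

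## 2 The lower bound for arbitrary networks

We first construct the codes. Afterwards, we build a network around them and show how to serve the writes.

### 2.1 Spread codes

Consider a linear map that encodes $x\in\mathbb F^K$ as $y\in\mathbb F^L$. A *recovery set* for $i$ is a set of positions of $y$ such that $x_i$ is a fixed linear combination of the symbols in these positions. Suppose that $k$ recovery sets are specified for each $i$. The *decoding graph* has a vertex for each of these $kK$ sets and a vertex for each position, and it joins each set to its elements. We call the code *$(k,Q,g)$-spread* if

1. each specified recovery set has at most $Q$ elements, and
2. any two of the $k$ sets for the same $i$ have distance at least $2g$ in the decoding graph.

We start from the following result.

**Fact 1** (Cao [4, Lemma 4.1 and Theorem 5.1]). *Let $D=4096$. For every $g$, there is a simple $D$-regular bipartite graph $\Gamma$ of girth at least $g$, together with a bijection between $\mathbb F_D$ and the edges at each vertex, with the following property. Let $m$ be the number of edges. Let $\mathcal C\subseteq\mathbb F_D^m$ consist of all assignments to the edges whose $D$ values at each vertex are the evaluations of a polynomial of degree less than $D/2$. Then $\dim\mathcal C\ge m/5$.*

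In the notation of [4], for each $s\ge2$ the girth is at least $4s$, we have $m=D^2N$, and
$$\dim\mathcal C\ge 2048\cdot1984\cdot N-\frac{64\,N D^{1-s}}{3(D-1)},$$
which exceeds $m/5$. Note that $\mathcal C$ is defined by exactly $m$ linear equations. Its dimension is therefore due to dependencies among them. We will see that these dependencies can be destroyed by a change that is invisible on short cycles.

**Theorem 2** *For every prime $k\ge5$, there is a number $Q$ such that the following holds for every $g$. There is a $(k,Q,g)$-spread code over a finite field of characteristic $2$ with $L\le 2K$.*

It is essential that $Q$ does not depend on $g$.

**Proof.** Let $\mathbb F$ be a finite extension of $\mathbb F_D$ that contains the group $\Omega$ of all $k$ distinct $k$-th roots of unity.

A *labeled matrix* is a matrix $A$ over $\mathbb F$ with a label $\lambda(i,j)\in\mathbb Z_k$ on each non-zero entry. For $z\in\Omega$, let $A(z)$ be the matrix with entries $A_{ij}z^{\lambda(i,j)}$. The *support graph* of $A$ joins row $i$ and column $j$ if $A_{ij}\neq0$. The *weight* of a walk in this graph is obtained by adding the label for each step from a row to a column and subtracting it for each step from a column to a row. We call $A$ *balanced* if every closed walk of length less than $2g$ has weight $0$.

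**Lemma 3** *For every $\zeta\in\Omega\setminus\{1\}$, there is a non-zero balanced matrix $H_\zeta$ with at most $D$ non-zero entries per row such that*
$$\operatorname{rank}H_\zeta(\zeta)\le\tfrac89\operatorname{rank}H_\zeta(1)\quad\text{and}\quad \operatorname{rank}H_\zeta(z)\le\operatorname{rank}H_\zeta(1)\ \text{ for all }z\in\Omega .$$

**Proof.** Take $\Gamma$ from Fact 1. The condition at a vertex is given by $D/2$ linear equations in the values of its $D$ edges. Any $D/2$ columns of this local system are independent, since a non-zero polynomial of degree less than $D/2$ has fewer than $D/2$ zeros. Together, the equations form an $m\times m$ matrix $H$ with kernel $\mathcal C$. Half of its rows belong to left vertices, and half to right vertices.

A regular bipartite graph is a union of perfect matchings. Hence, the edges can be split into sets $E'$ and $E''$ such that each vertex has $D/2$ edges in each set. Let $P(z)$ be obtained from $H$ by multiplying with an indeterminate $z$ all entries that lie in a left row and in a column of $E'$.

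The polynomial $\det P(z)$ has degree at most $m/2$. Up to the sign, its coefficient of $z^{m/2}$ is
$$\det H[\text{left rows},E']\cdot\det H[\text{right rows},E''] .$$
Both matrices are block diagonal, with one invertible block per vertex. Thus, $\det P(z)$ is not the zero polynomial.

If $P(\xi)$ has corank $c$, then $(z-\xi)^c$ divides $\det P(z)$, because constant row operations make $c$ rows vanish at $\xi$. So the coranks of the matrices $P(\xi)$, $\xi\in\Omega$, sum to at most $m/2$. The corank of $P(1)=H$ is at least $m/5$. One of the other $k-1\ge4$ matrices therefore has corank at most $3m/40$. Choose $\eta\in\Omega$ such that $P(\eta)$ has maximum rank. Then
$$\operatorname{rank}P(1)\le\tfrac45m\qquad\text{and}\qquad\operatorname{rank}P(\eta)\ge\tfrac9{10}m .$$

Since $k$ is prime, there is an exponent $a$ with $\zeta^a=\eta^{-1}$. Define $H_\zeta(z)=P(\eta z^a)$. This is the matrix $P(\eta)$ with label $a$ on the modified entries and label $0$ on all others. We have $H_\zeta(1)=P(\eta)$ and $H_\zeta(\zeta)=P(1)$, which gives both rank inequalities.

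It remains to show that $H_\zeta$ is balanced. Subdivide each edge of $\Gamma$ once. The resulting graph has girth at least $2g$. Map each row to its vertex and each column to the midpoint of its edge. A closed walk of length less than $2g$ is mapped to a closed walk inside a tree. This walk traverses each half-edge equally often in both directions. The label of an entry depends only on its half-edge, so the weight is $0$. ■

Next, we amplify the loss of rank and make it occur at all $\zeta\neq1$ simultaneously. Choose $t$ with $(8/9)^t\le1/k$, and set $Q=D^{t(k-1)}$.

**Lemma 4** *For some $K\ge1$, there is a balanced matrix $A$ with $K$ rows and at most $Q$ non-zero entries per row such that $\operatorname{rank}A(1)=K$ and $\operatorname{rank}A(\zeta)\le K/k$ for all $\zeta\in\Omega\setminus\{1\}$.*

**Proof.** Form the Kronecker product of $t$ copies of each of the $k-1$ matrices $H_\zeta$. Label each entry with the sum of the labels of its factors. Then evaluation at $z$ commutes with the product. A closed walk in the support graph projects to a closed walk of the same length in each factor, and its weight is the sum of their weights. So the product is balanced. Its rows have at most $Q$ non-zero entries.

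Ranks multiply under Kronecker products. Let $K$ be the rank of the product at $z=1$. When we pass from $z=1$ to $z=\zeta$, no factor gains rank, and the rank of $t$ factors is multiplied by at most $8/9$. Hence, the rank at $\zeta$ is at most $K/k$.

Finally, keep only $K$ rows that are independent at $z=1$. This creates no new walks and increases no rank. ■

Now we pass to a cyclic cover. Let $\hat A$ have a row $(i,\alpha)$ for each row $i$ of $A$ and a column $(j,\beta)$ for each column $j$ of $A$, where $\alpha,\beta\in\mathbb Z_k$. Its entry is $A_{ij}$ if $A_{ij}\neq0$ and $\beta=\alpha+\lambda(i,j)$, and it is $0$ otherwise.

Each $k\times k$ block of $\hat A$ is a multiple of a power of the cyclic shift on $\mathbb Z_k$. This shift is diagonalizable over $\mathbb F$, and each element of $\Omega$ is a simple eigenvalue. Therefore,
$$\operatorname{rank}\hat A=\sum_{z\in\Omega}\operatorname{rank}A(z)\le K+(k-1)\frac Kk\le2K .$$

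For $x\in\mathbb F^K$, let $\hat x$ be the vector with $\hat x_{(i,\alpha)}=x_i$. Since $A(1)$ has full row rank, $x=A(1)w$ for some $w$. The vector $\hat w$ with $\hat w_{(j,\beta)}=w_j$ satisfies $\hat A\hat w=\hat x$. Thus, $\hat x$ lies in the column space of $\hat A$.

Fix $L\le2K$ columns that form a basis of this space. Encode $x$ by the coefficients $y\in\mathbb F^L$ of $\hat x$ in this basis. The encoding is linear. For each $\alpha$, the basis columns with a non-zero entry in row $(i,\alpha)$ form a recovery set for $i$ with at most $Q$ elements.

The decoding graph is a subgraph of the support graph of $\hat A$. A path from $(i,\alpha)$ to $(i,\alpha')$ projects to a closed walk of weight $\alpha'-\alpha$ in the support graph of $A$. If $\alpha\neq\alpha'$, this walk has length at least $2g$, because $A$ is balanced. So the code is spread. ■

### 2.2 The instance and the strategy

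**Theorem 5** *For every prime $k\ge5$, there is an instance with uniform storage fees, a single writer, and $R_x=k^2W_x$ for all objects, in which some strategy costs at most $\frac{13}{k}\cdot\mathrm{OPT}$. Consequently, $\mathrm{gap}(\rho)\ge\sqrt\rho/26$ for all $\rho\ge25$.*

**Proof.** Take the code of Theorem 2 with $g=kQ$. By using $k$ disjoint copies of it, we may assume that $k$ divides $K$. There is one object for each of the $K$ message coordinates.

The network consists of the decoding graph and one more node, the *hub*. We call the vertices for the positions *symbol nodes*. The fees and frequencies are as follows.

- Each edge of the decoding graph has fee $1/Q$. The hub is joined to every other node by an edge with fee $k$.
- Every node has storage fee $k^2$.
- The $k$ recovery sets of an object are its readers. Each of them has frequency $k$.
- The hub writes each object with frequency $1$.

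Thus, $R_x=k^2$ and $W_x=1$.

**Lemma 6** *Every placement costs at least $Kk^3$.*

**Proof.** Fix an object. A path between two of its readers has length at least $2k$, whether it visits the hub or not. So no node is at distance less than $k$ from two of them.

If a reader has a copy at distance less than $k$, we charge the fee $k^2$ of this copy to the reader. No copy is charged twice. Otherwise, the $k$ requests of the reader cost at least $k$ each. Hence, each of the $k$ readers accounts for at least $k^2$. ■

**Lemma 7** *There is a strategy of cost at most $13Kk^2$.*

**Proof.** We view objects as vectors over $\mathbb F$ and apply the code coordinatewise. A code symbol then has the size of one object.

A change of one object may change all symbols of the codeword. We therefore rebuild the codeword in the background and bridge the delay with a few plain copies. Divide the request sequence into *epochs* of $K/k$ writes each. Let $y^{(i)}$ be the codeword of the values at the beginning of epoch $i\ge1$, and let $y^{(0)}=y^{(1)}$. During epoch $i$, the following holds.

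- The hub stores the current values of all objects and the codeword $y^{(i)}$.
- Each symbol node stores its symbol of $y^{(i-1)}$, and also its symbol of $y^{(i)}$ once it has received it.
- Each reader stores the values written to its object in epochs $i-1$ and $i$.

On a write, the hub sends the new value to the $k$ readers of the object. In addition, it sends the next $2k$ symbols of $y^{(i)}$, as far as any are left, to their symbol nodes. Since $L\le2K$, all of $y^{(i)}$ has been delivered by the end of the epoch. The last write of the epoch also causes the hub to replace $y^{(i)}$ by $y^{(i+1)}$, the symbol nodes to discard $y^{(i-1)}$, and the readers to discard the values from epoch $i-1$. This restores the conditions above. Every write costs at most $3k\cdot k$.

On a read, the reader returns the latest value that it stores, if there is one. Otherwise, the object has not been written since the beginning of epoch $i-1$, and $y^{(i-1)}$ encodes its current value. The reader then fetches at most $Q$ symbols from its neighbors and decodes. Every read costs at most $1$.

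At all times, the hub stores at most $3K$ units, the symbol nodes store at most $4K$ units, and the readers store at most $2\cdot(K/k)\cdot k=2K$ units. The schedule depends only on the names of the requests. Storage, reads, and writes together cost at most
$$9Kk^2+Kk^2+3Kk^2 .\qquad■$$

The first statement follows from Lemmata 6 and 7. For the second, let $k$ be the largest prime not exceeding $\sqrt\rho$. Then $k\ge5$, and $k\ge\sqrt\rho/2$ by Bertrand's postulate. ■

This strategy does not depend on the names of the requests being free. It suffices that the hub broadcasts the name of each write, that every node remembers the names from two epochs, and that a reader sends a query to its neighbors. The number of these bits is independent of $b$, so their cost tends to $0$ for large objects.

## 3 The upper bound for arbitrary networks

Fix an instance and a strategy of finite cost. We convert the strategy into a placement. First, we show that much of the information about an object must be stored close to each of its readers. Then we select well separated readers and put a copy near each of them.

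### 3.1 Read radii

Let the initial values $Z_x$ be independent and uniformly distributed. For $U\subseteq V$, let $Y_U$ be the initial memory content of the nodes in $U$, and let $s(U)$ be its size. Entropy is measured in units of $b$ bits, so $H(Z_x)=1$ and $H(Y_U)\le s(U)$.

The *read radius* of a reader $u$ of $x$ is $r_u=2p_r(u,x)$. The object will be clear from the context. The *traffic across* $U$ is the amount of data that a request sends over edges with exactly one endpoint in $U$.

An edge $e$ has exactly one endpoint in $B(u,r)$ for an interval of radii $r$ of length at most $c_t(e)$. Hence, for every request and every node $u$,
$$\int_0^\infty\bigl(\text{traffic across }B(u,r)\bigr)\,dr\;\le\;\text{cost of the request}.\tag{1}$$

**Lemma 8** *Let $u$ be a reader of $x$.*

(a) *We have $H(Z_x\mid Y_U)\le1/2$ for every $U\supseteq B(u,r_u)$.*

(b) *Let the first request be a write of $x$ by $v$. Its traffic across every $U\supseteq B(u,r_u)$ with $v\notin U$ is at least $1/2$.*

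(c) *Every writer $v$ of $x$ satisfies $c_t(u,v)\le r_u+2p_w(v,x)$.*

**Proof.** Consider a read by $u$ after any fixed sequence of request names. By (1), there is a radius $r\le r_u$ such that the traffic across $B(u,r)$ is at most $1/2$. If $r_u=0$, this holds for $r=0$, since every edge leaving $B(u,0)$ has a positive fee. The result of the read is determined by the memories in $B(u,r)$ and the messages entering this ball. So the current value has entropy at most $1/2$ given the current memories in $B(u,r_u)$. For the empty sequence, this is (a).

For (b), let $v$ write a fresh uniform value $Z'$, and let $M$ denote the messages that enter $U$ during the write. The new memory content $Y'_U$ is a function of $Y_U$ and $M$. We apply the observation above after this write and obtain
$$\tfrac12\ge H(Z'\mid Y'_U)\ge H(Z'\mid Y_U,M)\ge H(Z'\mid Y_U)-H(M)=1-H(M).$$

For (c), apply (b) to $B(u,r)$ for all $r$ with $r_u\le r<c_t(u,v)$, and use (1). ■

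The next lemma limits how often the same memory can be counted.

**Lemma 9** *Let $\mathcal P$ be a set of pairs $(S,x)$ with $S\subseteq U$ and $H(Z_x\mid Y_S)\le1/2$. Suppose that any two of the sets $S$ are nested or disjoint, and that sets paired with the same object are disjoint. Then $|\mathcal P|\le2s(U)$.*

**Proof.** Add $U$ and its singletons to the family of sets. For a set $S$ in this family, let $n(S)$ be the number of pairs whose set is contained in $S$, and let $A(S)$ be the set of objects in these pairs. Write $Z_A$ for the values of the objects in $A$. We show by induction that
$$s(S)\ge\tfrac12n(S)+H(Y_S\mid Z_{A(S)}).$$

Let $n'$ and $A'$ be defined like $n(S)$ and $A(S)$, but for the pairs whose set is strictly contained in $S$. Then $s(S)\ge\frac12n'+H(Y_S\mid Z_{A'})$. This is clear for a singleton. Otherwise, it follows by summing the induction hypothesis over the maximal proper subsets of $S$ in the family, because entropy is subadditive and conditioning does not increase it.

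The objects paired with $S$ itself are not in $A'$. Add them to the condition one by one. When $x$ is added to the current set $A$, the conditional entropy of $Y_S$ drops by
$$I(Y_S;Z_x\mid Z_A)=1-H(Z_x\mid Y_S,Z_A)\ge\tfrac12 .$$
This completes the induction, and $S=U$ gives the lemma. ■

### 3.2 Sparse placements

Fix an object $x$ and parameters $\gamma\ge1$ and $\Delta\ge0$. The *$(\gamma,\Delta)$-sparse placement* of $x$ is obtained in two steps.

1. Scan the readers in non-decreasing order of their read radii. A reader $u$ becomes a *center* if its distance to each earlier center exceeds $16\gamma r_u+\Delta$.
2. For each center $u$, put a copy on a node with the smallest storage fee in $B(u,8\gamma r_u)$.

Let $N$ denote the set of centers. Let $T$ be the length of a minimum spanning tree of $N$ with respect to the distances $c_t$.

**Lemma 10** *Every writer $v$ of $x$ satisfies $T\le11\,p_w(v,x)$. If $W_x\le R_x$, then the reads and writes of $x$ in the sparse placement cost at most*
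$$66\gamma\,C_r(x)+24\,C_w(x)+R_x\Delta .$$

**Proof.** Two centers $u,u'$ have distance more than $16\gamma\max\{r_u,r_{u'}\}$. If $|N|\ge2$, each center is incident to an edge of the spanning tree, and each edge has two endpoints. Hence,
$$\sum_{u\in N}8\gamma r_u\le T\qquad\text{if }|N|\ge2 .\tag{2}$$

**Claim 11** *Every writer $v$ of $x$ satisfies $T\le8p_w(v,x)+2\sum_{u\in N}r_u$.*

**Proof.** For $\tau\ge0$, join two centers if their distance is at most $\tau$. Let $\kappa(\tau)$ be the number of connected components. By Kruskal's algorithm, $T=\int_0^\infty(\kappa(\tau)-1)\,d\tau$.

The *moat* of a component is the set of nodes within distance $\tau/2$ of it. For fixed $\tau$, the moats are disjoint. We call a moat *active* if it does not contain $v$ and its component has a center $u$ with $r_u\le\tau/2$. Let $a(\tau)$ be the number of active moats. At most one moat contains $v$, so
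$$\kappa(\tau)-1\le a(\tau)+|\{u\in N:\tau<2r_u\}| .$$

Let the first request be a write of $x$ by $v$. By Lemma 8(b), its traffic across each active moat is at least $1/2$.

Suppose that an edge $e$ leaves a moat and that $w$ is its endpoint inside. This moat belongs to the component of the center nearest to $w$. Therefore, $c_t(w,N)\le\tau/2<c_t(w,N)+c_t(e)$. For each of the two endpoints of $e$, this confines $\tau$ to an interval of length $2c_t(e)$. It follows that
$$\tfrac12\int_0^\infty a(\tau)\,d\tau\le4\,p_w(v,x).$$
Integrating the bound on $\kappa(\tau)-1$ proves the claim. ■

If $|N|=1$, then $T=0$. Otherwise, (2) and Claim 11 give $T\le8p_w(v,x)+T/4$. This proves the first statement.

Each reader $u$ is within distance $16\gamma r_u+\Delta$ of a center whose radius is at most $r_u$. So it has a copy within distance $24\gamma r_u+\Delta$. All reads together cost at most $48\gamma\,C_r(x)+R_x\Delta$.

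Let $u_1$ be the first center. A writer $v$ sends its update to $u_1$, from there along the spanning tree, and from each center to its copy. By Lemma 8(c) and (2), this costs at most
$$\bigl(r_{u_1}+2p_w(v,x)\bigr)+T+\max\{T,\,8\gamma r_{u_1}\}\;\le\;24\,p_w(v,x)+9\gamma r_{u_1}.$$
Since $u_1$ has the smallest radius of all readers, $W_xr_{u_1}\le R_xr_{u_1}\le2C_r(x)$. Hence, all writes together cost at most $24\,C_w(x)+18\gamma\,C_r(x)$. ■

**Theorem 12** *If $W_x\le R_x\le\rho W_x$ for all objects, then every strategy of cost $C$ satisfies $\mathrm{OPT}\le(11\sqrt\rho+55)\cdot C$.*

**Proof.** For an object $x$, let $p_x$ be the smallest price $p_w(v,x)$ of one of its writers. Use the sparse placement with $\gamma=1$ and $\Delta=11p_x/\sqrt\rho$. Then
$$R_x\Delta\le11\sqrt\rho\,W_xp_x\le11\sqrt\rho\,C_w(x).$$

If $|N|\ge2$, then $(|N|-1)\Delta<T\le11p_x$ by Lemma 10. In particular, $p_x>0$ in this case. Thus, each object has at most $1+\sqrt\rho$ centers.

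Fix $j$, and consider the copy placed for the $j$-th center of each object that has one. For $\theta\ge0$, let $V_\theta=\{v:c_s(v)>\theta\}$. If the copy for the center $u$ of $x$ has a fee larger than $\theta$, then $B(u,r_u)\subseteq V_\theta$. By Lemma 8(a), $H(Z_x\mid Y_{V_\theta})\le1/2$. Lemma 9, applied to the pairs $(V_\theta,x)$, shows that there are at most $2s(V_\theta)$ such objects. The copies under consideration therefore cost at most
$$\int_0^\infty2s(V_\theta)\,d\theta=2\sum_vc_s(v)\,s(\{v\})\le2C_s .$$

Summing over $j$ and adding the bound of Lemma 10 gives
$$\mathrm{OPT}\le(2+2\sqrt\rho)\,C_s+66\sum_xC_r(x)+(24+11\sqrt\rho)\sum_xC_w(x).$$
Since $\rho\ge1$, each coefficient is at most $11\sqrt\rho+55$. ■

Lemma 8 also shows that mixing objects is necessary in the instance of Theorem 5. Suppose that each initially stored bit depends on only one object. A reader with $r_u\ge k$ pays at least $k^2/2$ for its reads. For a reader with $r_u<k$, the ball $B(u,r_u)$ holds at least half a unit of data belonging to its object, at a fee of at least $k^2/2$. These balls are disjoint for each object. So every such strategy costs at least $Kk^3/2$.

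## 4 The upper bound for trees and small networks

In this section, we bound the ratio in terms of the network instead of $\rho$. We call a network *$\beta$-decomposable*, for $\beta\ge1$, if for every $\Lambda>0$ there is a random partition of $V$ such that

- any two nodes in the same part have distance at most $\Lambda$, and
- every ball $B(u,r)$ is split with probability at most $\beta r/\Lambda$.

**Theorem 13** *If the network is $\beta$-decomposable and $W_x\le R_x$ for all objects, then every strategy of cost $C$ satisfies $\mathrm{OPT}\le66\beta\cdot C$.*

**Proof.** Use the $(\beta,0)$-sparse placement for every object. By Lemma 10, it suffices to show that the copies cost at most $4C_s$.

For each integer $i$, draw a partition with $\Lambda=2^i$. Once $2^i$ exceeds the diameter, take the partition with a single part. Let $\mathcal Q_i$ be the common refinement of the partitions with index at least $i$.

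For a center $u$ with $r_u>0$, choose $i$ with $4\beta r_u\le2^i<8\beta r_u$, and let $S_u$ be the part of $\mathcal Q_i$ that contains $u$. If $r_u=0$, let $S_u=B(u,0)$. Balls of radius $0$ are never split. Hence, any two of the sets $S_u$ are nested or disjoint, also for different objects. Further, $S_u\subseteq B(u,8\beta r_u)$, so the sets for the centers of one object are disjoint.

We call a center *covered* if $B(u,r_u)\subseteq S_u$. This fails with probability at most $\sum_{j\ge i}\beta r_u/2^j\le1/2$.

Fix the partitions and a threshold $\theta$. If the copy for a covered center $u$ of $x$ has a fee larger than $\theta$, then $S_u\subseteq V_\theta=\{v:c_s(v)>\theta\}$. By Lemma 8(a), Lemma 9 applies to these pairs $(S_u,x)$ with $U=V_\theta$. So there are at most $2s(V_\theta)$ of them. Integrating over $\theta$ shows that the copies for the covered centers cost at most $2C_s$.

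The placement does not depend on the partitions, and each center is covered with probability at least $1/2$. Taking expectations shows that all copies together cost at most $4C_s$. ■

**Corollary 14** *Let $W_x\le R_x$ for all objects. Then every strategy costs at least $\mathrm{OPT}/264$ on a tree, and $\Omega(\mathrm{OPT}/\log n)$ on a network with $n\ge2$ nodes.*

**Proof.** Root the tree, and measure depth by $c_t$. Divide the depths into intervals of length $\Lambda/2$ with a uniformly random shift. Delete all edges whose endpoints lie in different intervals. Each remaining component has diameter at most $\Lambda$. A ball of radius $r$ is a subtree whose depths lie in an interval of length $2r$, so it is split with probability at most $4r/\Lambda$. Thus, trees are $4$-decomposable.

For an arbitrary network, identify nodes at distance $0$. Mendel and Naor [17, Lemma 3.1] give a random partition into parts of diameter at most $\Lambda$ in which each ball of radius $r\le\Lambda/8$ remains unsplit with probability at least $n^{-16r/\Lambda}$. Hence, the network is $(16\ln n)$-decomposable. ■

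In particular, if every object is read at least as often as it is written, the placement computed by the tree algorithm of [11] is within a constant factor of every strategy of Section 1.1.
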